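\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sinit}{s_{\mathrm{init}}}

\title{Sharp Long-Horizon Thresholds for Learning\\ the LTL Surrogate Value from Sampled Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A widely used surrogate reward for linear temporal logic (LTL) discounts only at accepting states. Its Bellman equation can have many solutions, and the value function is the one that vanishes on the rejecting bottom strongly connected components (BSCCs). We ask when this solution can be learned with function approximation from independent one-step transitions. Let $\tau$ bound the expected time to reach an accepting state or a rejecting BSCC, and let the data come from episodes of geometric length with mean $1+1/\rho$. We determine the worst-case answer over finite Markov chains in the limit $\tau\to\infty$, $\rho\tau^2\to\beta$. For a fixed discount factor at the accepting states, it is governed by $\kappa=\pi/3+\sqrt3/2$. Linear temporal-difference (TD) learning, with features that vanish on the rejecting BSCCs, converges if $\beta<\kappa^2$ and can diverge if $\beta>\kappa^2$. Given a finite class containing the value function, the minimax error decays in the sample size with limiting exponent $\min\{1/2,\,(1-\beta/(2\kappa^2))_+\}$. Thus TD loses stability exactly where every method loses the parametric rate. The optimal exponent is attained without knowing any BSCC, and knowing them all does not improve it. We also find the thresholds when the discount factor tends to one at rate $1/\tau$, and we extend the rates to policy selection when the class contains the action values of all candidate policies.
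\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) describes tasks that unfold over an unbounded time, such as patrolling several regions while avoiding others. When the environment is an unknown Markov decision process (MDP), a common approach converts the task into a surrogate reward and applies reinforcement learning (RL). The surrogate of \citet{bozkurt2020} uses one discount factor at the accepting states of an automaton and another elsewhere. Later works let the second factor equal one, so that slow progress is not penalized \citep{voloshin2023,shao2023}.

\citet{xuan2024} pointed out that the Bellman equation may then have many solutions. They proved that the value function is the only solution that vanishes on the rejecting bottom strongly connected components (BSCCs). Subsequent work studied algorithms that store a table of values. \citet{xuanwang2024} proved convergence of dynamic programming. For reachability, \citet{xuanwang2026} learn the set of states to be held at zero, and \citet{chang2026} analyze Q-learning under a restriction on end components.

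Large systems require function approximation, and the Bellman equation is then enforced only on average over sampled transitions. Uniqueness no longer guarantees that learning succeeds. The condition on BSCCs is also hard to impose when few states are seen twice. Collapse of an undiscounted neural value function to an uninformative solution has been observed in a related safety problem \citep{fontanari2026}.

The general theory of RL does not settle this case. Convergence results for linear temporal-difference (TD) learning use stationary or reweighted sampling \citep{tsitsiklis1997,white2017}, a matrix condition involving the features \citep{kolter2011}, or reversibility and a small enough discount factor \citep{overmars2025}. Stationary sampling is of little use here, since it gives no weight to the transient states where satisfaction is decided. For a general class that contains the value function, \citet{xiejiang2021} obtain polynomial sample complexity with discounting and bounded transition densities. \citet{foster2022} and \citet{jia2024} prove lower bounds under weaker coverage, for discounted and finite-horizon problems.

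We study data from randomly restarted episodes, and we let the expected time $\tau$ to the next accepting state or rejecting BSCC grow. In this limit we find the episode length above which linear TD converges for all features that obey the condition of \citet{xuan2024}. It is quadratic in $\tau$, so TD can diverge even when episodes last far longer than $\tau$. We then find the minimax exponent for learning from one-step transitions with a finite class that contains the value function. It leaves $1/2$ at the TD threshold and reaches zero at a second threshold. The estimator that attains it uses no information about BSCCs.

The proofs rest on one inequality, a quantitative form of uniqueness. Below the thresholds, we prove it with weights that depend on a hitting time. Above them, we build chains that violate it and hide their structure from the learner.

\section{Preliminaries}

This section recalls the surrogate reward and its Bellman equation.

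\subsection{Product MDP and Surrogate Reward}

An LTL objective on a finite labeled MDP reduces to a B\"uchi objective $\square\lozenge B$ on the product with a suitable limit-deterministic automaton, and memoryless deterministic policies suffice there \citep{sickert2016}. We work on the product, with finite state space $S$, initial state $\sinit$ and accepting states $B\subseteq S$. A fixed policy induces a Markov chain with transition matrix $P$.

For $0<\gamma_B<\gamma\le1$, the surrogate reward and discount are
\[
R(s)=(1-\gamma_B)\one_B(s),\qquad
\Gamma(s)=\begin{cases}\gamma_B&s\in B,\\ \gamma&s\notin B.\end{cases}
\]
The value function is $V(s)=\E_s\sum_{t\ge0}R(s_t)\prod_{j<t}\Gamma(s_j)\in[0,1]$. Except in Section~\ref{sec:disc}, we take $\gamma=1$. Then $V(s)$ decreases to the satisfaction probability as $\gamma_B\uparrow1$.

\subsection{Bellman Equation and Rejecting BSCCs}

The value function solves
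\begin{equation}\label{eq:bellman}
V(s)=R(s)+\Gamma(s)(PV)(s).
\end{equation}
A BSCC is a closed communicating class. It is rejecting if it does not meet $B$. We write $D$ for the union of the rejecting BSCCs.

\begin{lemma}[{\citealp[Theorem 1]{xuan2024}}]\label{lem:unique}
For $\gamma=1$, the value function is the only solution of \eqref{eq:bellman} that vanishes on $D$.
\end{lemma}

For a distribution $\mu$, we write $\mu(f)=\sum_s\mu(s)f(s)$ and $\|f\|_{p,\mu}=\mu(|f|^p)^{1/p}$. The TD error of $f$ on a transition is $\Delta_f(s,s')=R(s)+\Gamma(s)f(s')-f(s)$.

\section{Problem Formulation}

The learner receives independent transitions $(s,s')$ with $s\sim\mu$ and $s'\sim P(s,\cdot)$. It knows $S$, $B$, $\gamma_B$ and the two parameters defined next. It does not know $P$ or $\mu$.

\begin{definition}
Let $h(s)=\E_s\min\{t\ge0:s_t\in B\cup D\}$. For $\tau\ge1$ and $0<\rho\le1$, a finite chain together with a distribution $\mu$ is a \emph{$(\tau,\rho)$-system} if
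\[
\max_s h(s)\le\tau\qquad\text{and}\qquad \mu P\le(1+\rho)\mu .
\]
\end{definition}

The function $h$ is finite on every finite chain. The second condition says that $\mu=\frac1{1+\rho}\mu P+\frac\rho{1+\rho}\mu_0$ for some distribution $\mu_0$. In other words, $\mu$ is the on-policy distribution of episodes that start from $\mu_0$ and have geometric length with mean $1+1/\rho$. A restart is not recorded as a transition, as in the partial-episode bootstrapping of \citet{pardo2018}.

We consider two forms of function approximation. The first is linear TD with features $\phi:S\to\mathbb R^d$,
\begin{equation}\label{eq:td}
\theta_{t+1}=\theta_t+\alpha_t\,\phi(s_t)\,\Delta_{\phi^\top\theta_t}(s_t,s_t'),
\end{equation}
with deterministic steps $\alpha_t>0$ such that $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The features are \emph{admissible} if they vanish on $D$ and are linearly independent on the support of $\mu$. In the second form, the learner is given a class $\cF$ of $N$ functions $S\to[0,1]$ with $V\in\cF$. It may return any function $\hat V$, and its error is $\|\hat V-V\|_{1,\mu}$. We do not assume that $\cF$ is closed under Bellman updates.

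\begin{quote}
\textbf{Problem Formulation:} For which $\tau$, $\rho$ and $\gamma_B$ does \eqref{eq:td} converge on every $(\tau,\rho)$-system with admissible features? What error can any method guarantee from $n$ transitions, regardless of $|S|$, and does it need to know $D$?
\end{quote}

The next example shows what can go wrong when $D$ is ignored.

\begin{example}
The constant function $1$ has zero TD error on every transition, so small TD errors alone cannot identify $V$. Next, let $C$ be a rejecting BSCC, and let $s_0\notin C$ satisfy $\mu(s_0)P(s_0,C)>0$. Take the single feature $\phi=M\one_C+\one_{\{s_0\}}$. The mean direction of \eqref{eq:td} is affine in $\theta$, with slope
\[
\mu(s_0)\big[\Gamma(s_0)\big(MP(s_0,C)+P(s_0,s_0)\big)-1\big].
\]
This is positive for large $M$. So without the condition on $D$, no episode length makes TD stable for all features. The mechanism is that of the two-state example of \citet{tsitsiklis1996}.
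\end{example}

\begin{remark}
Our data model describes a shuffled replay buffer. Complete episodes, or transitions with time stamps, carry more information, and our lower bounds do not apply to them.
\end{remark}

\section{Overview of Main Results}

The sharp results concern long horizons. We let $\rho$ and $\gamma_B$ depend on $\tau$ so that
\begin{equation}\label{eq:scaling}
\rho\tau^2\to\beta\in(0,\infty),\qquad (1-\gamma_B)\tau\to g\in(0,\infty]\qquad\text{as }\tau\to\infty .
\end{equation}
A fixed $\gamma_B$ gives $g=\infty$. ``For large $\tau$'' means beyond a bound that depends only on these two functions of $\tau$ and on the exponent $k$ below. The constant $C$ depends only on $\beta$, $g$ and $k$.

All thresholds come from one curve. For $0<a\le1/\sqrt3$, put
\begin{equation}\label{eq:curve}
\bar a=a\sqrt{\frac{5+a^2}{1-3a^2}},\qquad
\omega=\frac{2a}{1+a^2}+\arctan\bar a-\arctan a,
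\end{equation}
with $\bar a=\infty$ at $a=1/\sqrt3$. Then
\begin{equation}\label{eq:abar}
\frac1{1+\bar a^2}=\frac{1-3a^2}{(1+a^2)^2},
\end{equation}
and so $d\omega/da=(1+d\bar a/da)/(1+\bar a^2)>0$. Hence the relation
\[
\Lambda\big(\omega\cdot(a+\bar a)\big)=\omega^2
\]
defines a continuous, strictly increasing function $\Lambda$ on $(0,\infty]$. It satisfies $\Lambda(x)\sim x$ as $x\to0$, and
\[
\Lambda(\infty)=\kappa^2\approx3.66,\qquad \kappa=\frac\pi3+\frac{\sqrt3}2 .
\]
For real $k\ge2$, define
\begin{equation}\label{eq:betak}
b=\frac{k}{2(k-1)},\qquad \beta_k(g)=\frac{\Lambda(kbg)}{b}.
\end{equation}
Both $1/b$ and $kb$ increase with $k$. So $\beta_k(g)$ increases continuously and strictly from $\beta_2(g)=\Lambda(2g)$ toward $2\kappa^2$.

\begin{theorem}[TD learning]\label{thm:td}
Assume \eqref{eq:scaling}. The following hold for large $\tau$.
\begin{enumerate}
\item[(i)] If $\beta<\Lambda(2g)$, then \eqref{eq:td} converges almost surely on every $(\tau,\rho)$-system with admissible features. Its limit satisfies
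\[
\|\phi^\top\theta_\infty-V\|_{2,\mu}\le C\tau^2\min_\theta\|\phi^\top\theta-V\|_{2,\mu}.
\]
\item[(ii)] If $\beta>\Lambda(2g)$, there are a $(\tau,\rho)$-system and a single admissible feature for which $|\E\theta_t|\to\infty$ from all but one initial value.
\end{enumerate}
\end{theorem}

For instance, $\tau=100$ and $\gamma_B=0.99$ correspond to $g=1$. Since $\Lambda(2)\approx1.46$, the limiting formula puts the critical mean episode length near $6900$ steps. The next theorem concerns all algorithms.

\begin{theorem}[Minimax rate]\label{thm:rate}
Assume \eqref{eq:scaling} and fix a real $k\ge2$. The following hold for large $\tau$.
\begin{enumerate}
\item[(i)] If $\beta<\beta_k(g)$, then for each $\delta\in(0,1)$ there is an estimator that does not use $D$ and has the following guarantee. On every $(\tau,\rho)$-system with $V\in\cF$, with probability at least $1-\delta$,
\[
\|\hat V-V\|_{1,\mu}\le C\Big(\frac{\tau^4\log(2N/\delta)}{n}\Big)^{1/k}.
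\]
\item[(ii)] If $\beta>\beta_k(g)$ or $k=2$, there is $c_\tau>0$, independent of $n$, such that the following holds for all large $n$. Every estimator, even one that is told $D$, has error at least $c_\tau n^{-1/k}$ with probability greater than $1/3$ on some $(\tau,\rho)$-system with $V\in\cF$ and $N=2$.
\end{enumerate}
\end{theorem}

Fix $N\ge2$, and let $\mathcal E_n$ be the infimum of the errors that can be guaranteed with probability $2/3$ over all $(\tau,\rho)$-systems and all classes $\cF\ni V$ of size at most $N$. Theorem~\ref{thm:rate} gives
\[
\lim_{\tau\to\infty}\limsup_{n\to\infty}\Big|\frac{\log\mathcal E_n}{\log n}+\nu(\beta,g)\Big|=0,
\qquad \nu(\beta,g)=\sup\{1/k:\ k\ge2,\ \beta<\beta_k(g)\},
\]
where $\sup\emptyset=0$. The exponent equals $1/2$ exactly when $\beta\le\Lambda(2g)$, which is the threshold of Theorem~\ref{thm:td}. It equals zero exactly when $\beta\ge2\kappa^2$, whatever the value of $g$. For a fixed $\gamma_B$,
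\[
\nu(\beta,\infty)=\min\Big\{\frac12,\ \Big(1-\frac{\beta}{2\kappa^2}\Big)_+\Big\}.
\]
In this case the hard systems encode a reachability objective, and $V$ equals the satisfaction probability.

The rates carry over to policy selection. Here $\mu$ is a distribution on state--action pairs, and a sample consists of a pair and a next state. A policy $\pi$ induces a chain on pairs, which moves to $(s',\pi(s'))$ when the next state is $s'$. The value function of this chain is the action value $Q^\pi$.

\begin{theorem}[Policy selection]\label{thm:control}
Assume \eqref{eq:scaling}, fix $k\ge2$, and let $\tau$ be large. Let $\Pi$ be a finite set of memoryless deterministic policies with $Q^\pi\in\cF$ for all $\pi\in\Pi$. Suppose that the chain of some $\pi^*\in\Pi$ forms a $(\tau,\rho)$-system with $\mu$, and that $\mu(\sinit,\pi^*(\sinit))\ge p_0>0$.
\begin{enumerate}
\item[(i)] If $\beta<\beta_k(g)$, a learner that knows neither $\pi^*$ nor any BSCC can return $\hat\pi\in\Pi$ such that, with probability at least $1-\delta$,
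\[
V^{\pi^*}(\sinit)-V^{\hat\pi}(\sinit)\le\frac C{p_0}\Big(\frac{\tau^4\log(2N|\Pi|/\delta)}{n}\Big)^{1/k}.
\]
\item[(ii)] If $\beta>\beta_k(g)$, there are $p_0,c_\tau>0$, independent of $n$, such that for all large $n$ every learner loses at least $c_\tau n^{-1/k}$ with probability greater than $1/3$ on some such problem with $N=|\Pi|=2$.
\end{enumerate}
\end{theorem}

\section{Methodology}

This section reduces the theorems to a few statements, whose proofs are in the Appendix. The central quantity is the following, where the expectation is over one sampled transition:
\[
J_k(u)=\E\big[u(s)^{k-1}\big(u(s)-\Gamma(s)u(s')\big)\big].
\]
We use it for $u\ge0$, and also for signed $u$ when $k=2$.

\begin{definition}
For $0<\lambda\le1$, a system is \emph{$(k,\lambda)$-coercive} if $J_k(u)\ge\lambda\,\mu(u^k)$ for every $u\ge0$ that vanishes on $D$.
\end{definition}

If $u$ is the absolute difference of two solutions of \eqref{eq:bellman} that agree on $D$, then $u\le\Gamma Pu$ and $J_k(u)\le0$. Coercivity is therefore a quantitative form of Lemma~\ref{lem:unique}.

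\subsection{From Coercivity to Learning}

For TD, the link is the standard one \citep{tsitsiklis1997}.

\begin{lemma}\label{lem:td}
On a $(2,\lambda)$-coercive system with admissible features, \eqref{eq:td} converges almost surely. The $\|\cdot\|_{2,\mu}$ error of its limit is at most $1+3/\lambda$ times that of the best approximation. If a single feature has $J_2(\phi)<0$, then $|\E\theta_t|\to\infty$ from all but one initial value.
\end{lemma}

To avoid using $D$, we test only whether a candidate is too small. Put $\iota=\log(4N^2/\delta)$. A candidate $f\in\cF$ \emph{passes} if, for every $\tilde f\in\cF$ and $u=(\tilde f-f)_+$,
\begin{equation}\label{eq:test}
\frac1n\sum_{t=1}^n\Big[u(s_t)^{k-1}\Delta_f(s_t,s_t')-\frac\lambda2u(s_t)^k\Big]\le\frac{7\iota}{\lambda n}.
\end{equation}
The estimator $\hat V$ is the passing candidate with the smallest empirical mean. Since $f\ge0$, the function $(V-f)_+$ vanishes on $D$ automatically, so coercivity applies to it.

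Pairwise comparison of candidates is due to \citet{xiejiang2021}. Minimizing over supersolutions is the principle of approximate linear programming \citep{defarias2003}, and $L^k$ analysis of Bellman errors goes back to \citet{munos2007}.

\begin{lemma}\label{lem:select}
Let $V\in\cF$, $k\ge2$, $0<\lambda\le1$ and $\varepsilon_n=(56\iota/(\lambda^2n))^{1/k}$. On any finite chain and for any $\mu$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The value function passes.
\item[(b)] If the system is $(k,\lambda)$-coercive, then every passing $f$ has $\mu((V-f)_+)\le\varepsilon_n$, and $\|\hat V-V\|_{1,\mu}\le3\varepsilon_n$.
\end{enumerate}
\end{lemma}

\subsection{The Case $\gamma<1$}\label{sec:disc}

When every state is discounted, H\"older's inequality and $\mu P\le(1+\rho)\mu$ give
\[
J_k(u)\ge\big(1-\gamma(1+\rho)^{1/k}\big)\mu(u^k).
\]
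The coefficient is positive for large $k$, whatever the value of $\tau$. For $\gamma=1$ it is negative for every $k$, so we must use the time between discounted states.

\subsection{The Case $\gamma=1$}

\subsubsection{Below the threshold}

We replace H\"older's inequality by Young's inequality with weights that depend on $h$. This adapts the classical Riccati method for Hardy and Poincar\'e inequalities. The weights appear only in the analysis.

\begin{lemma}\label{lem:weights}
Let $q=k-1\ge1$ and $\Psi(z)=(1-z/q)^{-q}$. Suppose that $Z:[0,\tau]\to(-\infty,q)$ is convex and nondecreasing, and that for some $\sigma\in(0,k]$,
\begin{align}
(1+\rho)\Psi(Z(t))+\sigma&\le1+Z(t+1)\qquad(0\le t\le\tau-1),\label{eq:c1}\\
(1+\rho)\Psi(Z(\tau))+\sigma&\le k-\gamma_B^{k/q}\big(q-Z(0)\big).\label{eq:c2}
\end{align}
Then every $(\tau,\rho)$-system is $(k,\sigma/k)$-coercive.
\end{lemma}

For small $Z$, condition \eqref{eq:c1} becomes $Z'>\rho+bZ^2$. Condition \eqref{eq:c2} bounds the total rise of $Z$ by the discount at one accepting state. Convexity is needed because the hitting time is random. The curve \eqref{eq:curve} comes from optimizing under these three constraints.

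\begin{proposition}\label{prop:coercive}
\leavevmode
\begin{enumerate}
\item[(a)] Assume \eqref{eq:scaling} with $\beta<\beta_k(g)$. There is $c=c(\beta,g,k)>0$ such that, for large $\tau$, every $(\tau,\rho)$-system is $(k,c/\tau^2)$-coercive.
\item[(b)] For any $\tau\ge1$, let $\lambda_0=\min\{\tau^{-2},(1-\gamma_B)/\tau\}$. If $\rho\le\lambda_0/16$, then every $(\tau,\rho)$-system is $(2,\lambda_0/24)$-coercive.
\end{enumerate}
\end{proposition}

Part (b) gives a sufficient condition for convergence of TD and for the rate $n^{-1/2}$ at every finite $\tau$.

\subsubsection{Above the threshold}

The hard systems are built from a \emph{clock} with phases $0,1,\dots,H+1$ and transition matrix $K$. Phase $0$ moves to phase $1$ with probability $p$ and otherwise stays. Each phase $1\le\ell\le H$ moves to $\ell+1$. Phase $H+1$ is the only accepting phase, and it returns to $0$. We give each phase a weight $w_\ell$ and a multiplier $m_\ell$. The multiplier is the factor by which an error in the value changes on leaving that phase.

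\begin{lemma}\label{lem:clock}
Assume \eqref{eq:scaling} with $\beta>\beta_k(g)$. For large $\tau$, there are a clock with $1/p+H\le\tau$, a number $L>1$, weights $w_0,\dots,w_H>0$ and $w_{H+1}\ge0$, and multipliers $m_\ell=L^{j_\ell}$ with $j_\ell\in\mathbb Z\cup\{-\infty\}$, such that
\begin{gather}
\sum_\ell w_\ell m_\ell^kK(\ell,\ell')\le(1+\rho)w_{\ell'}\quad\text{for every }\ell',\label{eq:cover}\\
\sum_{\ell=0}^Hw_\ell(m_\ell-1)>0,\qquad\gamma_Bm_{H+1}>1.\label{eq:drift}
\end{gather}
If $g=\infty$, then $w_{H+1}=m_H=0$.
\end{lemma}

The \emph{ladder} of height $I$ has states $(i,\ell)$ with \emph{level} $1\le i\le I$. Such a state is accepting if $\ell=H+1$. It moves to $(i+j_\ell,\ell')$ with probability $K(\ell,\ell')$ if $1\le i+j_\ell\le I$, and to an absorbing sink otherwise. If $g=\infty$, phase $H+1$ is never entered and we omit it.

Give $(i,\ell)$ the mass $L^{-ki}w_\ell$. By \eqref{eq:cover}, the mass flowing into each such state is at most $1+\rho$ times its own. The same is true of a sink of mass $W/\rho$, where $W$ is the total mass of the non-sink states. The expected time to an accepting state or a sink is at most $1/p+H$. After normalization, we therefore have a $(\tau,\rho)$-system.

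By \eqref{eq:drift}, an error that depends only on the level does not appear to shrink when we average over phases. We use this to make two different value functions fit almost the same data.

\begin{proposition}\label{prop:lower}
If $\beta>\beta_k(g)$, the lower bounds of Theorems~\ref{thm:rate}(ii) and~\ref{thm:control}(ii) hold.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
Part (i) follows from Proposition~\ref{prop:coercive}(a) with $k=2$ and Lemma~\ref{lem:td}. For (ii), take the ladder for $k=2$ with one rejecting sink. Set $\phi(i,\ell)=L^i$, and set $\phi=0$ at the sink. The sink is the only rejecting BSCC, so $\phi$ is admissible. Before normalization, every level except boundedly many contributes
\[
\sum_{\ell\le H}w_\ell(1-m_\ell)+w_{H+1}(1-\gamma_Bm_{H+1})<0
\]
to $J_2(\phi)$. Each remaining level contributes at most $\sum_\ell w_\ell$. So $J_2(\phi)<0$ for large $I$, and Lemma~\ref{lem:td} applies.
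\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Part (i) follows from Proposition~\ref{prop:coercive}(a) and Lemma~\ref{lem:select}. For (ii), Proposition~\ref{prop:lower} covers $\beta>\beta_k(g)$. For $k=2$, take one non-accepting state that moves to an accepting sink with probability $1/2\pm\epsilon$ and to a rejecting sink otherwise. Give the three states masses proportional to $1$, $1/\rho$ and $1/\rho$. The two laws of the data have Kullback--Leibler divergence $O(n\epsilon^2)$, and the two values are at distance $2\epsilon\rho/(\rho+2)$. The claim follows from Pinsker's inequality, with $\epsilon$ a small multiple of $n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Part (ii) is in Proposition~\ref{prop:lower}. For (i), we use the pessimism principle of \citet{xie2021}. For each $\pi\in\Pi$, run \eqref{eq:test} on the chain of $\pi$, with $\lambda=c/\tau^2$ and confidence parameter $\delta/|\Pi|$. Let $\underline V(\pi)$ be the least value of $f(\sinit,\pi(\sinit))$ over the passing $f$, and let $\hat\pi$ maximize it. Apply Lemma~\ref{lem:select}(a) to all policies, and Lemma~\ref{lem:select}(b) to $\pi^*$. With probability at least $1-\delta$,
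\[
V^{\hat\pi}(\sinit)\ge\underline V(\hat\pi)\ge\underline V(\pi^*)\ge V^{\pi^*}(\sinit)-\varepsilon_n/p_0.\qedhere
\]
\end{proof}

\section{Conclusion}

Vanishing on the rejecting BSCCs singles out the value function among the exact solutions of the Bellman equation. We have determined, in the worst case and for long horizons, when sampled transitions single it out as well. For linear TD, the condition on BSCCs cannot be dropped, and randomly restarted episodes must also have length of order $\tau^2$, with an explicit constant. Below that length, no method has the rate $n^{-1/2}$ uniformly over finite state spaces. For finite classes containing the value function, the optimal exponent requires no knowledge of the BSCCs. We have not decided the behavior of TD at $\beta=\Lambda(2g)$, or optimized the powers of $\tau$ in the bounds. Our estimator compares all pairs of candidates, and an efficient version for large parametric classes remains open.

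\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:td}}

Let $A=\E[\phi(s)(\phi(s)-\Gamma(s)\phi(s'))^\top]$. For $v=\phi^\top\theta$,
\[
\theta^\top A\theta=J_2(v)\ge J_2(|v|)\ge\lambda\|v\|_{2,\mu}^2\ge\lambda'|\theta|^2,
\]
where $\lambda'>0$ by linear independence. So $A$ is invertible. The mean direction of \eqref{eq:td} is $-A(\theta-\theta_\infty)$, with $\theta_\infty=A^{-1}\E[\phi(s)R(s)]$. For $Y_t=|\theta_t-\theta_\infty|^2$ and some constant $C'$, it follows that
\[
\E[Y_{t+1}\mid\theta_0,\dots,\theta_t]\le(1+C'\alpha_t^2)Y_t+C'\alpha_t^2-2\lambda'\alpha_tY_t .
\]
Since $\sum\alpha_t^2<\infty$, the theorem of \citet{robbins1971} shows that almost surely $Y_t$ converges and $\sum\alpha_tY_t<\infty$. Hence $Y_t\to0$.

For any $v$ in the span of the features, let $e=\phi^\top\theta_\infty-v$. The definition of $\theta_\infty$ and \eqref{eq:bellman} give
\[
\lambda\|e\|_{2,\mu}^2\le J_2(e)=\mu\big(e\cdot(I-\Gamma P)(V-v)\big)\le3\|e\|_{2,\mu}\|V-v\|_{2,\mu}.
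\]
The last step uses $\|Pf\|_{2,\mu}^2\le(1+\rho)\|f\|_{2,\mu}^2$. The triangle inequality now gives the factor $1+3/\lambda$.

For a single feature with $J_2(\phi)<0$, we have $\E\theta_{t+1}-\theta_\infty=(1-\alpha_tJ_2(\phi))(\E\theta_t-\theta_\infty)$. The product of these factors tends to infinity. \qed

\subsection*{Proof of Lemma~\ref{lem:select}}

Fix $f,\tilde f\in\cF$, and let $X$ be one summand of \eqref{eq:test}. Since $|\Delta_f|\le1$, $u\le1$ and $2k-2\ge k$, we have $|X|\le3/2$ and $\E X^2\le\frac94\mu(u^k)$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$ the sample mean $\bar X$ satisfies
\begin{equation}\label{eq:bern}
|\bar X-\E X|\le\sqrt{\frac{9\mu(u^k)\iota}{2n}}+\frac{2\iota}n\le\frac\lambda4\mu(u^k)+\frac{7\iota}{\lambda n}.
\end{equation}
By Hoeffding's inequality, the empirical mean of each $f$ is within $\sqrt{\iota/(2n)}$ of $\mu(f)$ with the same probability. All these events hold together with probability at least $1-\delta$.

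If $f=V$, then $\E X=-\frac\lambda2\mu(u^k)$, and \eqref{eq:bern} implies \eqref{eq:test}. This proves (a).

For (b), let $f$ pass and take $\tilde f=V$. Put $e=V-f$, so that $u=e_+$ vanishes on $D$. By \eqref{eq:bellman},
\[
\E[\Delta_f\mid s]=e(s)-\Gamma(s)(Pe)(s)\ge e(s)-\Gamma(s)(Pu)(s).
\]
Therefore $\E X\ge J_k(u)-\frac\lambda2\mu(u^k)\ge\frac\lambda2\mu(u^k)$. Together with \eqref{eq:test} and \eqref{eq:bern}, this gives $\frac\lambda4\mu(u^k)\le14\iota/(\lambda n)$. Jensen's inequality yields $\mu(u)\le\varepsilon_n$.

Since $V$ passes, the choice of $\hat V$ gives $\mu(\hat V-V)\le\sqrt{2\iota/n}$. Thus
\[
\|\hat V-V\|_{1,\mu}=2\mu\big((V-\hat V)_+\big)+\mu(\hat V-V)\le2\varepsilon_n+\sqrt{2\iota/n}.
\]
The last term is at most $\varepsilon_n$ when $\varepsilon_n\le1$. Otherwise the claim is trivial. \qed

\subsection*{Proof of Lemma~\ref{lem:weights}}

For $x,y\ge0$ and $z<q$, apply the weighted arithmetic--geometric mean inequality to $(1-z/q)x^k$ and $\Psi(z)y^k$, with weights $q/k$ and $1/k$. This gives
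\[
kx^qy\le(q-z)x^k+\Psi(z)y^k .
\]
Set $z(s)=Z(\tau-h(s))$, and use the inequality with $x=\Gamma(s)^{1/q}u(s)$, $y=u(s')$ and $z=z(s')$. Take expectations, and apply $\mu P\le(1+\rho)\mu$ to the last term. We obtain
\[
kJ_k(u)\ge\sum_s\mu(s)u(s)^k\Big[k-\Gamma(s)^{k/q}\big(q-(Pz)(s)\big)-(1+\rho)\Psi(z(s))\Big].
\]
States in $D$ contribute nothing. If $s\notin B\cup D$, then $h(s)\ge1$ and $(Ph)(s)=h(s)-1$. Jensen's inequality gives $(Pz)(s)\ge Z(\tau-h(s)+1)$, so the bracket is at least $\sigma$ by \eqref{eq:c1}. If $s\in B$, then $z(s)=Z(\tau)$ and $(Pz)(s)\ge Z(0)$, so the bracket is at least $\sigma$ by \eqref{eq:c2}. \qed

\subsection*{Proof of Proposition~\ref{prop:coercive}}

(a) Since $b\beta<\Lambda(kbg)$, we can choose $a<1/\sqrt3$ in \eqref{eq:curve} such that
\[
b\beta<\omega^2\qquad\text{and}\qquad\omega\cdot(a+\bar a)<kbg .
\]
Let $t_a=2a/(1+a^2)$ and define
\[
\zeta(t)=\begin{cases}-a+(1+a^2)t&0\le t\le t_a,\\ \tan(t-t_a+\arctan a)&t_a\le t\le\omega.\end{cases}
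\]
This function is convex and continuously differentiable. It increases from $-a$ to $\bar a$ and satisfies $\zeta'\ge1+\zeta^2$. Put $Z(t)=\frac{\omega}{b\tau}\zeta(\omega t/\tau)$, so that $Z=O(1/\tau)$ uniformly. By convexity,
\[
Z(t+1)-Z(t)\ge Z'(t)\ge\frac{\omega^2}{b\tau^2}+bZ(t)^2 .
\]
Since $\Psi(z)=1+z+bz^2+O(|z|^3)$, we also have, uniformly on $[0,\tau]$,
\[
(1+\rho)\Psi(Z)=1+Z+bZ^2+\frac{\beta+o(1)}{\tau^2}.
\]
So \eqref{eq:c1} holds for large $\tau$ with $\sigma=(\omega^2/b-\beta)/(2\tau^2)$.

The left side of \eqref{eq:c2} is $1+Z(\tau)+O(\tau^{-2})$. As $Z(0)<0$, the right side is at least $1+Z(0)+q(1-\gamma_B^{k/q})$. Now $\tau q(1-\gamma_B^{k/q})\to kg$, also when $g=\infty$, while
\[
\tau\big(Z(\tau)-Z(0)\big)=\frac{\omega\cdot(a+\bar a)}b<kg .
\]
Hence \eqref{eq:c2} holds for large $\tau$, and Lemma~\ref{lem:weights} applies.

(b) Take $k=2$, $Z(t)=\lambda_0t/4$ and $\sigma=\lambda_0/12$. Then $0\le Z\le1/4$ and $Z^2\le\lambda_0/16$, so
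\[
\frac{1+\rho}{1-Z}+\sigma=1+Z+\frac{Z^2+\rho}{1-Z}+\sigma\le1+Z+\frac{\lambda_0}4 .
\]
This is \eqref{eq:c1}. At $t=\tau$ the right side is at most $1+(1-\gamma_B)/2\le2-\gamma_B^2$, which gives \eqref{eq:c2}. \qed

\subsection*{Proof of Lemma~\ref{lem:clock}}

Choose $a\in(0,1/\sqrt3]$ with $\omega\cdot(a+\bar a)=kbg$, so that $\omega^2<b\beta$. If $g=\infty$, then $\bar a=\infty$, and expressions in $\bar a$ denote their limits. Fix $\beta'\in(\omega^2/b,\beta)$ and put $r=\beta'/\tau^2$. Then $r<\rho$ for large $\tau$.

\paragraph{Construction.}
Define
\[
t_0=\frac{2a}{(1+a^2)\omega}\in(0,1),\qquad t_1=1-t_0,\qquad v(t)=\cos(\omega t+\arctan a)\quad(0\le t\le t_1).
\]
The function $v$ is nonnegative, concave and decreasing, with $v(0)^2=1/(1+a^2)$ and $v(t_1)^2=1/(1+\bar a^2)$. Let $p=1/(t_0\tau)$ and $H=\lfloor t_1\tau\rfloor$, so that $1/p+H\le\tau$. For $1\le\ell\le H+1$, put $v_\ell=v(t_1(\ell-1)/H)$ and $w_\ell=v_\ell^2$. Put also
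\[
m_{H+1}=\frac1{\gamma_B},\qquad\Theta=w_{H+1}m_{H+1}^k,\qquad w_0=\frac{1-p}p\,w_1+\frac\Theta{1+r},
\]
\[
m_0^k=\frac{(1+r)w_1}{p\,w_0},\qquad m_\ell^k=\frac{(1+r)w_{\ell+1}}{w_\ell}\quad(1\le\ell\le H).
\]
With these choices, \eqref{eq:cover} holds with equality when $\rho$ is replaced by $r$. If $g=\infty$, then $w_{H+1}=m_H=\Theta=0$.

\paragraph{The drift.}
Summing these equalities over $\ell'$ gives
\[
\sum_{\ell\le H}w_\ell(m_\ell^k-1)=r\sum_{\ell\le H+1}w_\ell-(\Theta-w_{H+1}).
\]
Let $M=t_0v(0)^2+\int_0^{t_1}v^2$. Then $\tau^{-1}\sum_\ell w_\ell\to M$. For finite $g$ we have $\tau(\gamma_B^{-k}-1)\to kg$. Hence, for finite or infinite $g$,
\begin{equation}\label{eq:first}
\tau\sum_{\ell\le H}w_\ell(m_\ell^k-1)\to\beta'M-\frac1b\cdot\frac{\omega\cdot(a+\bar a)}{1+\bar a^2}.
\end{equation}

For $\ell\le H$ write $y_\ell=m_\ell^{k/2}$, which lies in $[0,2]$ for large $\tau$. On this interval,
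\begin{equation}\label{eq:taylor}
k(y^{2/k}-1)=y^2-1-\frac1b(y-1)^2+O(|y-1|^3).
\end{equation}
For $1\le\ell\le H$,
\[
v_\ell(y_\ell-1)=\sqrt{1+r}\,v_{\ell+1}-v_\ell=\tau^{-1}v'\big(t_1(\ell-1)/H\big)+O(\tau^{-2}).
\]
Using $v''=-\omega^2v$ and integrating by parts, we get
\begin{equation}\label{eq:second}
\tau\sum_{\ell=1}^Hw_\ell(y_\ell-1)^2\to\int_0^{t_1}v'^2=\omega^2\int_0^{t_1}v^2+\frac{\omega a}{1+a^2}-\frac{\omega\bar a}{1+\bar a^2}.
\end{equation}
For phase $0$, we have $w_0\sim w_1/p$ and $y_0-1=\frac p2(1-\Theta/w_1)+O(\tau^{-2})$. By \eqref{eq:abar}, $1-\Theta/w_1\to4a^2/(1+a^2)$. Therefore
\begin{equation}\label{eq:third}
\tau w_0(y_0-1)^2\to\frac{v(0)^2}{4t_0}\Big(\frac{4a^2}{1+a^2}\Big)^2=\frac{2\omega a^3}{(1+a^2)^2}.
\end{equation}
Concavity gives $v_\ell\ge v(0)(H+1-\ell)/H$. So the cubic terms satisfy
\[
\sum_{\ell\le H}w_\ell|y_\ell-1|^3=O(\tau^{-2})+O\Big(\tau^{-3}\sum_{\ell=1}^H\frac1{v_\ell}\Big)=O(\tau^{-2}\log\tau).
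\]
Combining \eqref{eq:first}--\eqref{eq:third} yields
\[
k\tau\sum_{\ell\le H}w_\ell(m_\ell-1)\to\beta'M-\frac1b\Big[\omega^2\int_0^{t_1}v^2+\omega a\Big(\frac1{1+a^2}+\frac{2a^2}{(1+a^2)^2}+\frac1{1+\bar a^2}\Big)\Big].
\]
By \eqref{eq:abar}, the sum in parentheses is $2/(1+a^2)^2$. Since $2\omega a/(1+a^2)^2=\omega^2t_0v(0)^2$, the bracket equals $\omega^2M$. The limit is thus $(\beta'-\omega^2/b)M>0$.

\paragraph{Rounding.}
Fix a large $\tau$, and choose $L>1$ with $L^k(1+r)\le1+\rho$. Replace each positive $m_\ell$ by the least integer power of $L$ that strictly exceeds it. Then \eqref{eq:cover} and \eqref{eq:drift} hold. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

Fix a large $\tau$ and the clock of Lemma~\ref{lem:clock}. Constants below may depend on these, but not on $n$ or on the small parameter $\epsilon>0$.

\paragraph{Two chains.}
By \eqref{eq:drift}, there is $\eta\in(0,1/2)$ with
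\begin{equation}\label{eq:eta}
\sum_{\ell\le H}w_\ell\big((1-\eta)m_\ell-1\big)>0,\qquad(1-\eta)\gamma_Bm_{H+1}>1 .
\end{equation}
Put $\xi=\eta\gamma_B/2$ and $x_i=\epsilon(L^i-1)$. Let $I$ be the largest integer with $\epsilon L^I\le\eta\xi\gamma_B$. Take the states of the ladder of height $I$, an accepting sink $\top$ and a rejecting sink $\bot$. At each level, add one non-accepting \emph{extra} state. If $g<\infty$, add one accepting extra state as well.

Let $s$ be a state at level $i$. If $s$ is a ladder state whose next level $i'$ lies in $\{1,\dots,I\}$, put $\chi(s)=1-\eta$. Otherwise put $\chi(s)=0$, and read terms multiplied by $\chi(s)$ as zero. Define
\[
d(s)=\frac{x_i}{\Gamma(s)}-\chi(s)x_{i'},\qquad p_\pm(s)=\xi\Big(\frac1{\Gamma(s)}-\chi(s)\Big)\pm d(s).
\]
In the chain $P_\pm$, the state $s$ makes its ladder move with probability $\chi(s)$. It moves to $\bot$ with probability $p_\pm(s)$, and to $\top$ otherwise. These are valid probabilities, because $|d(s)|\le\eta\xi$ gives $0\le p_\pm(s)\le\eta\le1-\chi(s)$.

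Define $f_\pm$ by $f_\pm(\top)=1$, $f_\pm(\bot)=0$, and $1-f_\pm=\xi\pm x_i$ at level $i$. Then
\[
\Gamma(s)\big[\chi(s)(\xi\pm x_{i'})+p_\pm(s)\big]=\xi\pm x_i ,
\]
so $1-f_\pm=\Gamma P_\pm(1-f_\pm)$. As $R=1-\Gamma$, this is \eqref{eq:bellman}. In both chains $D=\{\bot\}$. By Lemma~\ref{lem:unique}, $f_\pm$ is the value function of $P_\pm$. We take $\cF=\{f_+,f_-\}$.

\paragraph{One sampling distribution.}
The \emph{type} of a non-sink state records its level and whether it is accepting. Each sink has a type of its own. Give $(i,\ell)$ the mass $L^{-ki}w_\ell$, and let $j^*=\max_\ell j_\ell$.

Consider $s=(i,\ell)$ with $i\le I-j^*$. Then $\chi(s)x_{i'}\ge(1-\eta)\epsilon(L^im_\ell-1)$. This is an equality if $i'\ge1$, and otherwise the right side is nonpositive. Hence
\[
-d(s)\ge\epsilon L^i\Big((1-\eta)m_\ell-\frac1{\Gamma(s)}\Big).
\]
By \eqref{eq:eta}, the mass-weighted sum of $d$ over the ladder states of each type at this level is negative. The extra state of that type has $d=x_i/\Gamma>0$. Give it the positive mass that makes the sum zero. This mass does not depend on $\epsilon$, and it is $O(L^{-ki})$ because $|d(s)|=O(x_i)$. Extra states at higher levels get mass zero.

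Give each sink the mass $W/\rho$, where $W$ is the total non-sink mass, and normalize to obtain $\mu$. The normalizing factor lies between two positive constants. Early moves to the sinks only reduce $h$ and the flow into ladder states, and extra states receive no flow. So both chains form $(\tau,\rho)$-systems with $\mu$. Level $1$ alone shows that $\|f_+-f_-\|_{1,\mu}\ge c_1\epsilon$ for a constant $c_1>0$.

Now compare the laws of the pair of types in one transition. Moves between non-sink states have equal probabilities in the two chains. From a type at level at most $I-j^*$, the total flow to $\bot$ is also equal, because the weighted sum of $d$ is zero. The same then holds for $\top$. So the two laws differ in total variation by at most the mass of the top $j^*$ levels, which is $O(L^{-kI})=O(\epsilon^k)$. Take $\epsilon=c_2n^{-1/k}$ with $c_2$ small. We can then couple the two samples so that all their types agree with probability at least $0.95$.

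\paragraph{Hiding the phases.}
We use random relabeling of a large state space, as in \citet{foster2022} and \citet{jia2024}. Replace each non-sink state by $T$ copies of equal mass, and let each transition choose a copy uniformly. This preserves $h$, the bound on $\mu P$ and the value functions.

Let $X_+$ and $X_-$ be the coupled samples. Let $G$ be the event that their types agree and that neither contains a non-sink copy twice. For large $T$, the event $G$ has probability at least $0.9$. On $G$, there is a type-preserving permutation $\psi$ that maps $X_-$ to $X_+$ and moves at most $4n$ states. Off $G$, let $\psi$ be the identity.

Let $\varphi$ be an independent uniform type-preserving permutation. Relabel the first system and its sample by $\varphi$, and the second by $\varphi\circ\psi$. Each of these two permutations is uniform and independent of $(X_+,X_-)$. So each relabeled sample consists of independent transitions from a randomly chosen $(\tau,\rho)$-system. Relabeling does not change $B$, $D$ or $\cF$.

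On $G$, the two data sets are identical. With shared internal randomness, the estimator returns the same $\hat V$ for both, and we may assume that $0\le\hat V\le1$. The two relabeled sampling distributions differ on at most $4n$ states, each of mass at most $1/T$. The two errors therefore sum to at least $c_1\epsilon-4n/T$, which exceeds $c_1\epsilon/2$ for large $T$. For one sign and some fixed relabeling, the error is then at least $c_1\epsilon/4$ with probability at least $0.45$. This proves the bound in Theorem~\ref{thm:rate}(ii).

\paragraph{Policy selection.}
Add a non-accepting initial state $\sinit$ with two actions, and let every other state have one action. The first action moves to a uniform copy of the non-accepting extra state at level $1$. The second moves to $\bot$ with probability $\xi$ and to $\top$ otherwise. Let $\Pi$ consist of the two resulting policies. The two action values at $\sinit$ are $1-\xi\mp x_1$ and $1-\xi$, and we extend $f_\pm$ accordingly. Then $Q^\pi=f_\pm$ for both policies.

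Give each new state--action pair its own type and the total mass of that extra state. Recompute the masses of the sinks and normalize. Both policies give $(\tau,\rho)$-systems, and each new pair has probability at least a constant $p_0>0$. Transitions from the new pairs have the same law in the two chains, so the coupling above still applies. On $G$, the learner selects the same action in both problems, and this action loses $x_1=(L-1)\epsilon$ in one of them. This proves Theorem~\ref{thm:control}(ii). \qed

\end{document}
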